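# Individual Growth Rates and Stable–Unstable Splitting for Integral Difference Equations without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic roots of an Integral Difference Equation (IDE) decide its exponential stability in $L^p$ and in $BV$ alike [4]. We ask whether the finer structure of the dynamics is also independent of the state space, when the real parts of the roots leave no gap. For IDEs with summable coefficients and an integrable kernel, we prove that in all these spaces the growth rate of each solution is the supremum of the real parts of the roots it excites. The splitting into stable and unstable subspaces, however, depends on the space. We characterize it for scalar equations with finitely many pointwise delays, no distributed delay and no imaginary root. For these equations, the set of exponents $p$ for which $L^p$ splits is $\emptyset$, $\{2\}$, $(1,\infty)$ or $[1,\infty]$, and all four cases occur. The case $\{2\}$ appears with three delays and comes from Fefferman's ball multiplier theorem. If a distributed delay is allowed, every interval $[p_0',p_0]$ with $2<p_0<\infty$ occurs as well.

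## 1 Introduction

Integral Difference Equations describe systems whose present state is a linear combination of pointwise and distributed past values. They arise as the difference part of neutral equations [10] and as reformulations of one-dimensional hyperbolic systems (see the references in [4, 6]). For continuous data, their exponential stability is read from the characteristic roots [10, 11]. Braun, Auriol and Brivadis [4] extended this criterion to Lebesgue spaces, bounded Borel functions and functions of bounded variation. Thus stability does not depend on which of these spaces is used.

For an unstable equation, one wants to know which solutions decay, and whether they can be separated from the others by an invariant projection. The classical theory [10, 11] answers both questions when a vertical strip is free of roots. With incommensurate delays, however, the real parts of the roots are typically dense in whole intervals [2]. Without a gap, the results we know of rely mostly on Riesz bases in Hilbert space [1, 16, 18]. Spectral projections of a neutral equation in the supremum norm are studied in [5]. To our knowledge, the dependence of the two answers on the state space has not been investigated.

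We show that the first answer does not depend on the space, while the second does. Theorem 5 gives the exact growth rate of every solution, in $L^p$ and $BV$, for the whole class of IDEs of [4]. Theorem 14 characterizes splitting for scalar difference equations with finitely many delays and no imaginary root. Outside $L^2$, the condition is geometric. As the phases of the coefficients vary, roots cross the imaginary axis along hypersurfaces, and these must be flat. For example,
$$X(t)+a\big(X(t-1)+X(t-\sqrt2)+X(t-\sqrt7)\big)=0\tag{1}$$
splits exactly for $1<p<\infty$ when $a=1$. For all other $a>1/3$ outside a countable set, it splits only for $p=2$.

The obstruction is the one found by Fefferman [8] for the ball multiplier. The closest related idea we know is the link between $L^p$ multipliers and irregular families of exponentials in [13, 14]. We claim no novelty for the $L^2$ case, which is close to [1, 18]. Division on small circles and interpolation through a $\bar\partial$-equation are classical for entire functions [3]. Here they are carried out with control of multiplier norms.

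Sections 2 and 3 set up the problem, and Section 4 treats individual solutions. Section 5 proves the splitting criterion, which Section 6 makes explicit for rationally independent delays. Section 7 discusses distributed delays. Three lemmas are proved in the appendix.

## 2 Mathematical setting and notation

Functions take complex values and are identified when they agree almost everywhere. For an open interval $I$, the space $V(I)$ is one of the following:

1. $L^p(I)$, with $1\le p\le\infty$;
2. $BV(I)$, normed by $\|u\|_\infty$ plus the total variation of the measure $u'$.

The *exponent* of $V$ is $p$ in the first case and $1$ in the second. We write $V$ for $V((-\tau_*,0))$, and $X_t(s)=X(t+s)$. The conjugate exponent of $p$ is $p'$. The Laplace transform is $\hat u(z)=\int_{\mathbb R}e^{-zt}u(t)\,dt$, so that $\hat u(iy)$ is the Fourier transform.

We denote by $\mathcal M_p(\mathbb R^d)$ the algebra of Fourier multipliers of $L^p(\mathbb R^d)$, and by $\operatorname{Op}(F)$ the operator with symbol $F$. We use the following standard facts.

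- $\mathcal M_1=\mathcal M_\infty$ consists of the Fourier transforms of finite measures and is contained in every $\mathcal M_p$. Finite measures act boundedly on $V(\mathbb R)$.
- The norm of $\mathcal M_p$ is invariant under invertible affine changes of variable. Its closed balls are stable under averages and almost everywhere limits.
- If $F$ is smooth and $2\pi\mathbb Z^d$-periodic, then $y\mapsto F(y\omega)$ is the Fourier transform of a discrete measure of total variation at most $C\|F\|_{C^{d+1}}$.

Let $\mathcal W\subset\mathcal M_1(\mathbb R)$ be the closed subalgebra given by measures without singular continuous part. By the Wiener–Pitt theorem [17] (see also [9, Section 4.4]), every $F\in\mathcal W$ with $\inf|F|>0$ is invertible in $\mathcal M_1$.

## 3 The IDE and preliminary results

For $X_0\in V$ with values in $\mathbb C^n$, we study
$$X(t)+\sum_kA_kX(t-\tau_k)+\int_0^{\tau_*}N(s)X(t-s)\,ds=0\quad(t>0),\qquad X=X_0\ \text{ on }(-\tau_*,0).\tag{2}$$
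We keep the hypothesis of [4] throughout.

**Assumption 1.** The delays form a finite or infinite increasing sequence in $(0,\tau_*]$. The real $n\times n$ matrices satisfy $\sum_k|A_k|<\infty$ and $N\in L^1(0,\tau_*)$.

Put $\mu=\sum_kA_k\delta_{\tau_k}+N(s)\,ds$ and $\Delta=I+\hat\mu$. Let $Z$ be the set of zeros of $D=\det\Delta$. Extend $X_0$ by zero. As in [4, Proposition 2], the function $x=X\mathbf 1_{t>0}$ is the unique solution of
$$x+\mu*x=f,\qquad f=-\mathbf 1_{t>0}\,(\mu*X_0).$$
The function $f$ is supported in $[0,\tau_*]$, and $\|f\|_{V(\mathbb R)}\le C\|X_0\|_V$. For large $\beta$, a Neumann series gives $e^{-\beta t}x\in L^1\cap V(\mathbb R)$. Hence, for large $\operatorname{Re}z$, the transform $\hat x$ coincides with the meromorphic function
$$G_{X_0}=\Delta^{-1}\hat f.$$
The operators $T(t)X_0=X_t$ form a semigroup on $V$.

**Definition 2 (Excited roots).** The set $\operatorname{sp}(X_0)\subset Z$ is the set of poles of $G_{X_0}$. We put $\lambda(X_0)=\sup\{\operatorname{Re}z:z\in\operatorname{sp}(X_0)\}$, with $\sup\emptyset=-\infty$.

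These objects do not depend on $V$.

**Lemma 3.** For every $A\subset Z$, the set $\{X_0\in V:\operatorname{sp}(X_0)\subset A\}$ is a closed invariant subspace. If $z_0\in\operatorname{sp}(X_0)$, there is $c>0$ such that $\|X_t\|_V\ge ce^{t\operatorname{Re}z_0}$ for all $t\ge0$.

*Proof.* Each Laurent coefficient of $G_{X_0}$ is a bounded linear function of $X_0$, which gives closedness. Moreover,
$$G_{X_t}(z)=e^{zt}\Big(G_{X_0}(z)-\int_0^te^{-zs}X(s)\,ds\Big).$$
So $T(t)$ preserves the poles and multiplies the leading Laurent coefficient at $z_0$ by $e^{z_0t}$. The other two claims follow. ∎

**Lemma 4.** Let $\gamma\in\mathbb R$ and $r>0$. There is $c>0$ such that, for every $z$ with $\operatorname{Re}z\ge\gamma$, some $\varrho\in(0,r)$ satisfies $\min_{|w|=\varrho}|D(z+w)|\ge c$.

*Proof.* Suppose that the claim fails at $z_j$ for $c=1/j$. Since $D\to1$ uniformly as $\operatorname{Re}z\to+\infty$, the sequence $\operatorname{Re}z_j$ is bounded. By Montel's theorem, a subsequence of $D(z_j+\cdot)$ converges locally uniformly to an entire function. The limit tends to $1$ as $\operatorname{Re}w\to+\infty$. It also has a zero on every circle $|w|=\varrho<r$, which is impossible. ∎

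## 4 Spectral criterion for individual solutions

The next theorem needs no gap: the line $\operatorname{Re}z=\gamma$ may contain roots or be approached by them.

**Theorem 5 (Individual growth criterion).** Under Assumption 1, let $V$ be $L^p$ or $BV$, and let $\sigma<\gamma$. There is $C$ such that
$$\lambda(X_0)\le\sigma\quad\Longrightarrow\quad\|X_t\|_V\le Ce^{\gamma t}\|X_0\|_V\ \text{ for all }t\ge0.$$
Moreover, every $X_0\in V$ satisfies
$$\lim_{t\to\infty}\tfrac1t\log\|X_t\|_V=\lambda(X_0).$$

*Proof.* The limit follows from the estimate and Lemma 3, so we prove the estimate. Fix $0<r<\gamma-\sigma$ and take $c$ from Lemma 4.

*Step 1: division.* Let $g=\operatorname{adj}(I\delta_0+\mu)*f$, where the adjugate is computed with convolution products. Then $g$ is supported in $[0,n\tau_*]$, we have $\|g\|_{V(\mathbb R)}\le C\|X_0\|_V$, and $G:=G_{X_0}=\hat g/D$. Since $G$ is holomorphic on $\operatorname{Re}z>\sigma$,
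$$G(z)=\frac1{2\pi}\int_0^{2\pi}\frac{\hat g(z+\varrho e^{i\alpha})}{D(z+\varrho e^{i\alpha})}\,d\alpha\tag{3}$$
whenever $\operatorname{Re}z\ge\gamma$, $\varrho<r$ and the circle avoids $Z$. By Lemma 4, $G$ is bounded on $\operatorname{Re}z\ge\gamma$.

*Step 2: a partition of unity.* The function $D$ is the Laplace transform of a compactly supported measure without singular continuous part. Put $D_w(y)=D(\gamma+iy+w)$. The map $w\mapsto D_w$ is continuous into $\mathcal W$.

Truncate the discrete part of the measure and apply the Riemann–Lebesgue lemma to its absolutely continuous part. This gives reals $t_1,\dots,t_K$ and $R,\varepsilon>0$ such that $\sup_{|w|\le r}|D_w(y)-D_w(y')|\le c/2$ in each of two cases:

- $|y-y'|\le\varepsilon$;
- $|y|,|y'|\ge R$ and $|e^{it_ky}-e^{it_ky'}|\le\varepsilon$ for all $k$.

There are finitely many nonzero $\phi_j,\tilde\phi_j\in\mathcal W$, with values in $[0,1]$, such that $\sum_j\phi_j=1$, $\tilde\phi_j=1$ on $\operatorname{supp}\phi_j$, and any two points of $\operatorname{supp}\tilde\phi_j$ fall under one of these cases. To construct them, take a cutoff $\phi\in C_c^\infty$ equal to $1$ on $[-R-1,R+1]$. Cut $\phi$ into smooth bumps with small supports. Cut $1-\phi$ into the products $(1-\phi(y))\prod_ku_k(t_ky)$, where each $u_k$ runs through a fine smooth $2\pi$-periodic partition of unity. Build the $\tilde\phi_j$ in the same way, with slightly larger supports.

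Applying Lemma 4 at one point of each support, we obtain $\varrho_j<r$ such that $|D_w|\ge c/2$ on $\operatorname{supp}\tilde\phi_j$ for $|w|=\varrho_j$.

*Step 3: inversion.* For $|w|=\varrho_j$,
$$\frac{\phi_j}{D_w}=\frac{\phi_j\overline{D_w}}{|D_w|^2+1-\tilde\phi_j}.$$
The denominator belongs to $\mathcal W$ and is at least $\min(1,c^2/4)$. By the Wiener–Pitt theorem, $\phi_j/D_w$ is the Fourier transform of a finite measure $\kappa_{j,w}$, which depends continuously on $w$ in total variation. Define
$$u=\sum_j\frac1{2\pi}\int_0^{2\pi}\kappa_{j,w}*\big(e^{-(\gamma+w)\cdot}g\big)\,d\alpha,\qquad w=\varrho_je^{i\alpha}.$$
Then $u\in L^1(\mathbb R)$ and $\|u\|_{V(\mathbb R)}\le C\|X_0\|_V$. By (3), $\hat u(iy)=G(\gamma+iy)$.

*Step 4: identification.* For $\psi\in C_c^\infty(\mathbb R)$ and large $\beta$,
$$(x*\psi)(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=\beta}e^{zt}G(z)\hat\psi(z)\,dz.$$
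Since $G$ is bounded and $\hat\psi$ decays rapidly in vertical strips, we may move the line to $\operatorname{Re}z=\gamma$. The integral then equals $((e^{\gamma\cdot}u)*\psi)(t)$. Hence $x=e^{\gamma\cdot}u$, and the estimate follows. ∎

**Remark 6.** Taking $\sigma\ge\sup\operatorname{Re}Z$ recovers the estimate of [4, Theorem 6] in $L^p$ and $BV$. The third space of [4], that of pointwise defined bounded Borel functions, has to be excluded. For $X(t)=2X(t-1)$, the datum $\mathbf 1_{\{-1/2\}}$ excites no root, yet its solution grows like $2^t$ in the supremum norm.

## 5 Splitting criterion for scalar difference equations

From now on $n=1$ and no root lies on the imaginary axis. We write $Z_\pm=\{z\in Z:\pm\operatorname{Re}z>0\}$ and
$$V_\pm=\{X_0\in V:\operatorname{sp}(X_0)\subset Z_\pm\}.$$
By Theorem 5, $V_-$ is exactly the set of data whose solutions have a nonpositive growth rate.

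**Definition 7 (Splitting).** The equation *splits in $V$* if $V_-$ has a closed complement that is invariant under every $T(t)$, $t\ge0$.

**Lemma 8.** If the equation splits in a space $V$ of exponent $p$, there is $C$ such that all finite sums satisfy
$$\Big\|\sum_{z\in Z_+}c_ze^{zt}\Big\|_{L^p(-\tau_*,0)}\le C\Big\|\sum_{z\in Z}c_ze^{zt}\Big\|_{L^p(-\tau_*,0)}.\tag{4}$$

*Proof.* The projection $\Pi$ onto the complement along $V_-$ is bounded and commutes with $T(t)$. For $z\in Z$, the data $X_0$ with $T(t)X_0=e^{zt}X_0$ for all $t$ are the multiples of $e^{z\cdot}$. Hence $\Pi e^{z\cdot}$ is $0$ or $e^{z\cdot}$, and it is $0$ exactly when $z\in Z_-$. This proves (4) when $V=L^p$.

For $V=BV$, let $u=\sum c_ze^{z\cdot}$ and $U=\sum c_ze^{z\cdot}/z$. Since $U$ solves the equation,
$$\Delta(0)U(0)=\int\mu(ds)\,\big(U(0)-U(-s)\big).$$
As $\Delta(0)\neq0$, we get $\|U\|_{BV}\le C\|u\|_{L^1}$. The left side of (4) is $\|(\Pi U)'\|_{L^1}\le C\|U\|_{BV}$. ∎

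**Assumption 9.** The equation is
$$X(t)+\sum_{k=1}^ma_kX(t-\tau_k)=0,\qquad a_k\in\mathbb R\setminus\{0\},\quad0<\tau_1<\dots<\tau_m=\tau_*,\tag{5}$$
and it has no root on the imaginary axis.

Let $\omega=(\omega_1,\dots,\omega_d)$ be a basis of the additive group generated by the delays. Write $\tau_k=n_k\cdot\omega$ with $n_k\in\mathbb Z^d$. For $\theta\in\mathbb R^d$, define
$$\Delta_\theta(z)=1+\sum_{k=1}^ma_ke^{-in_k\cdot\theta}e^{-\tau_kz},\qquad\text{so that}\quad\Delta_{\theta+y\omega}(z)=\Delta_\theta(z+iy).$$
By Kronecker's theorem, $\Gamma=\mathbb R\omega+2\pi\mathbb Z^d$ is dense in $\mathbb R^d$. It does not meet the set
$$W=\{\theta\in\mathbb R^d:\Delta_\theta(0)=0\}.$$

Let $\vartheta\in W$. Choose $0<\varrho\le1/\tau_*$ such that $0$ is the only zero of $\Delta_\vartheta$ in $|z|\le\varrho$, and let $q$ be its multiplicity. For $\theta$ in a small ball $B$ centered at $\vartheta$, of radius less than $1$, the function $\Delta_\theta$ has exactly $q$ zeros $\zeta_1(\theta),\dots,\zeta_q(\theta)$ in $|z|<\varrho$ and none on $|z|=\varrho$. By the residue formula,
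$$h_\vartheta(\theta)=\sum_{j=1}^q\operatorname{Re}\zeta_j(\theta)$$
is real analytic. Its germ at $\vartheta$ does not depend on these choices, and $\omega\cdot\nabla h_\vartheta=0$.

**Definition 10.** A real analytic germ $h$ at $\vartheta$ is *semidefinite* if $h\ge0$ near $\vartheta$ or $h\le0$ near $\vartheta$. It is *polyhedral* if $h=\ell_1\cdots\ell_rh_0$, where $r\ge0$, the $\ell_j$ are nonconstant affine functions vanishing at $\vartheta$, and $h_0$ is a semidefinite analytic germ. The roots are *separated* if $\operatorname{dist}(Z_-,Z_+)>0$, which includes the case where one of the two sets is empty.

Separation is much weaker than a spectral gap. It holds whenever
$$\Delta_\vartheta'(0)\ne0\quad\text{for all }\vartheta\in W.\tag{6}$$
Indeed, suppose that $z_j^\pm\in Z_\pm$ and $z_j^+-z_j^-\to0$. Along a subsequence, $(\operatorname{Im}z_j^+)\omega$ converges modulo $2\pi\mathbb Z^d$ to some $\vartheta$. By Hurwitz's theorem, $\Delta_\vartheta$ has a multiple zero at $0$.

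When the roots are separated, we also require $2\varrho<\operatorname{dist}(Z_-,Z_+)$. If $\theta=y\omega+2\pi k\in B$, the points $\zeta_j(\theta)+iy$ are roots at mutual distance less than $2\varrho$. They therefore lie on the same side of the axis:
$$\operatorname{sgn}\operatorname{Re}\zeta_j(\theta)=\operatorname{sgn}h_\vartheta(\theta)\ne0\qquad(\theta\in B\cap\Gamma,\ 1\le j\le q).\tag{7}$$
In particular $h_\vartheta\not\equiv0$, so its zero set is negligible.

For $F$ compactly supported in a ball of radius less than $1$, put
$$F^\flat(y)=\sum_{k\in\mathbb Z^d}F(y\omega+2\pi k).$$
The following three lemmas are proved in Appendix A.

**Lemma 11.** Let such an $F$ be Riemann integrable and continuous at every point of $\Gamma$. For $1\le p\le\infty$, we have $F\in\mathcal M_p(\mathbb R^d)$ if and only if $F^\flat\in\mathcal M_p(\mathbb R)$.

**Lemma 12.** If $h$ is not polyhedral at $\vartheta$, every neighborhood of $\vartheta$ contains an analytic hypersurface $S\subset\{h=0\}$ with two properties. Locally, $h>0$ on one side of $S$ and $h<0$ on the other. No nonempty open part of $S$ lies in a hyperplane.

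**Lemma 13.** Let $h\not\equiv0$ be real analytic near $\vartheta$. Consider the property
$$\chi\mathbf 1_{h>0}\in\mathcal M_p(\mathbb R^d)\quad\text{for all }\chi\in C_c^\infty(B),\text{ for some ball }B\text{ centered at }\vartheta.\tag{8}$$
It always holds for $p=2$. For $p\in\{1,\infty\}$, it holds if and only if $h$ is semidefinite. For all other $p$, it holds if and only if $h$ is polyhedral.

We can now state the criterion.

**Theorem 14 (Splitting criterion).** Under Assumption 9, equation (5) splits

1. in $L^2$ if and only if the roots are separated;
2. in $L^p$, for $1<p<\infty$ and $p\ne2$, if and only if the roots are separated and $h_\vartheta$ is polyhedral for every $\vartheta\in W$;
3. in $L^1$, in $L^\infty$ or in $BV$ if and only if the roots are separated and $h_\vartheta$ is semidefinite for every $\vartheta\in W$.

When it splits, $V=V_-\oplus V_+$. In particular, the set of $p$ for which it splits in $L^p$ is $\emptyset$, $\{2\}$, $(1,\infty)$ or $[1,\infty]$.

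*Proof.* Let $p$ be the exponent of $V$. By Lemmas 8 and 13, two implications suffice. First, (4) implies separation and (8) for every $h_\vartheta$. Second, these conditions imply $V=V_-\oplus V_+$.

*Necessity.* Assume (4). Let $z_\pm\in Z_\pm$ with $|z_+-z_-|\le1$. On $(-\tau_*,0)$ we have
$$|e^{z_+t}-e^{z_-t}|\le C|z_+-z_-|\,|e^{z_+t}|.$$
Thus (4) gives $1\le C|z_+-z_-|$, and the roots are separated.

Fix $\vartheta\in W$ and $\chi\in C_c^\infty(B)$, and write $h=h_\vartheta$. The function
$$E_t(\theta)=\sum_je^{\zeta_j(\theta)t}=\frac1{2\pi i}\oint_{|w|=\varrho}e^{wt}\frac{\Delta_\theta'(w)}{\Delta_\theta(w)}\,dw$$
is smooth on $B\times[-\tau_*,0]$. Its real part is positive, because $\varrho\tau_*\le1$. Put
$$b_t=(\chi E_t)^\flat,\qquad b_t^+=(\chi\mathbf 1_{h>0}E_t)^\flat.$$
The family $b_t$ is bounded in $\mathcal M_1$.

Let $v$ have a smooth, compactly supported Fourier transform, and let $s\in\mathbb R$. Consider the function
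$$t\longmapsto(\operatorname{Op}(b_t)v)(s+t)=\frac1{2\pi}\int b_t(y)e^{iyt}\,e^{iys}\hat v(iy)\,dy.$$
If $\theta\in B$ represents $y\omega$, then $b_t(y)e^{iyt}=\chi(\theta)\sum_je^{(\zeta_j(\theta)+iy)t}$. If there is no such $\theta$, this quantity vanishes. The exponents $\zeta_j(\theta)+iy$ are roots, and they stay in a bounded set. The function above is therefore a finite sum $\sum_{z\in Z}c_ze^{zt}$. By (7), its part over $Z_+$ is $(\operatorname{Op}(b_t^+)v)(s+t)$.

Apply (4), raise to the power $p$ and integrate in $s$:
$$\int_{-\tau_*}^0\|\operatorname{Op}(b_t^+)v\|_p^p\,dt\le C\int_{-\tau_*}^0\|\operatorname{Op}(b_t)v\|_p^p\,dt\le C\|v\|_p^p.$$
For $p=\infty$, take suprema instead. In both cases, some $t$ satisfies $\|\operatorname{Op}(b_t^+)v\|_p\le C\|v\|_p$, with $C$ independent of $v$.

Choose $\tilde\chi\in C_c^\infty(B)$ equal to $1$ on $\operatorname{supp}\chi$. Then
$$(\chi\mathbf 1_{h>0})^\flat=(\tilde\chi/E_t)^\flat\,b_t^+,$$
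and the first factor is bounded in $\mathcal M_1$ uniformly in $t$. The functions $v$ are dense in $L^p$ for $p<\infty$, and in $C_0(\mathbb R)$. Hence $(\chi\mathbf 1_{h>0})^\flat\in\mathcal M_p(\mathbb R)$. By (7), Lemma 11 applies and gives (8).

*Sufficiency.* Assume separation and (8) for every $h_\vartheta$. We construct an entire function that equals $1$ on $Z_+$ and $0$ on $Z_-$, with multiplicities, and that is a multiplier on the imaginary axis.

*Step 1: a smooth version.* Modulo $2\pi\mathbb Z^d$, cover $W$ by finitely many balls $B_j$ on which (7) and (8) hold, with associated radii $\varrho_j$ and functions $h_j$. Choose $\chi_j\in C_c^\infty(B_j)$ whose periodizations add up to $1$ near $W$. Put
$$\Phi_0=\sum_j(\chi_j\mathbf 1_{h_j>0})^\flat.$$
By (7), $\Phi_0$ is smooth, and $\Phi_0'$ has the same form with $\omega\cdot\nabla\chi_j$ in place of $\chi_j$. By Lemma 11, both belong to $\mathcal M_p(\mathbb R)$.

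For small $\varepsilon>0$,
$$z\in Z,\quad|z-iy|<\varepsilon\quad\Longrightarrow\quad\Phi_0(y)=\mathbf 1_{\operatorname{Re}z>0}.\tag{9}$$
Indeed, we then have $|\Delta_{y\omega}(0)|\le C\varepsilon$. By compactness, $y\omega$ lies in the set where the periodized $\chi_j$ add up to $1$. If also $\varepsilon<\min_j\varrho_j$, then (7) applies to the zero $z-iy$ of $\Delta_{y\omega}$ in each ball containing a representative of $y\omega$. This gives (9).

Take $0<\varepsilon'<\varepsilon/4$ and $\beta\in C_c^\infty(-\varepsilon/2,\varepsilon/2)$ equal to $1$ on $[-\varepsilon',\varepsilon']$. Define the smooth bounded function
$$\Phi(\sigma+iy)=\beta(\sigma)\Phi_0(y)+(1-\beta(\sigma))\mathbf 1_{\sigma>0}.$$
On the disc of radius $\varepsilon'$ around any $z\in Z$, it is constant and equal to $\mathbf 1_{\operatorname{Re}z>0}$. To see this, use (9) where $\beta(\sigma)\ne0$. Where $\beta(\sigma)\ne1$, we have $|\sigma|>\varepsilon'$, so $\sigma$ and $\operatorname{Re}z$ have the same sign.

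*Step 2: a holomorphic version.* The function
$$\bar\partial\Phi=\tfrac12\Big(\beta'(\sigma)\big(\Phi_0(y)-\mathbf 1_{\sigma>0}\big)+i\beta(\sigma)\Phi_0'(y)\Big)$$
is supported in $|\sigma|\le\varepsilon/2$, at distance at least $\varepsilon'$ from $Z$. In a vertical strip, $|\Delta|$ is bounded below at any fixed distance from its zeros ([4, Lemma 5], taken from [6, Proposition A.5]). So $|\Delta|\ge c>0$ on this support.

Choose $Q\in C^\infty(\mathbb C)$ with $Q(w)=1/w$ for $|w|\ge c$, and put $K=Q(\Delta)\,\bar\partial\Phi$. Then $\Delta K=\bar\partial\Phi$. Since $Q(\Delta_\theta(\sigma))$ is smooth in $(\sigma,\theta)$ and periodic in $\theta$, the functions $K(\sigma+i\,\cdot)$ are bounded in $\mathcal M_p(\mathbb R)$.

Take $\psi\in C_c^\infty(\mathbb R)$ with integral $1$, and let $dA$ be area measure. Define
$$\Psi(z)=\int_{\mathbb C}K(z-w)\frac{\hat\psi(w)}{\pi w}\,dA(w),\qquad M=\Phi-\Delta\Psi.$$
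The kernel $\hat\psi(w)/(\pi w)$ is a fundamental solution of $\bar\partial$, and it is integrable on vertical strips. Thus $\Psi$ is continuous, $\bar\partial\Psi=K$, and $|\Psi(z)|\le Ce^{C|\operatorname{Re}z|}$. Moreover $\Psi(i\,\cdot)\in\mathcal M_p(\mathbb R)$, since it is an integrable superposition of translates of the functions $K(\sigma+i\,\cdot)$.

It follows that $M$ is entire, $|M(z)|\le Ce^{C|\operatorname{Re}z|}$ and $M(i\,\cdot)\in\mathcal M_p(\mathbb R)$. By the Paley–Wiener–Schwartz theorem, $M=\hat\kappa$ for a compactly supported distribution $\kappa$. Convolution with $\kappa$ is bounded on $V(\mathbb R)$; for $p\in\{1,\infty\}$, $\kappa$ is a measure. Finally, $M/\Delta=-\Psi$ near $Z_-$ and $(M-1)/\Delta=-\Psi$ near $Z_+$. These quotients therefore have no pole on $Z_-$ and on $Z_+$, respectively.

*Step 3: the decomposition.* Since $a_m\ne0$, equation (5) can be solved backward by steps. So $T(t)$ is invertible, and each $X_0\in V$ extends to a solution $X$ on $\mathbb R$ that is locally in $V$. The function $Y=\kappa*X$ is another such solution.

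The difference $Y\mathbf 1_{t>0}-\kappa*(X\mathbf 1_{t>0})$ has compact support. Hence $G_{Y_0}-M\hat f/\Delta$ is entire. By Step 2, $Y_0\in V_+$ and $X_0-Y_0\in V_-$.

If $X_0\in V_+\cap V_-$, then $\lambda(X_0)=-\infty$. By Theorem 5, $\|X_j\|_V$ decays faster than every exponential. Since $\|X_0\|_V\le\|T(1)^{-1}\|^j\|X_j\|_V$, we get $X_0=0$. By Lemma 3, $V_+$ is closed and invariant, which completes the proof. ∎

If $d\le2$, the case $\{2\}$ cannot occur. For $d=1$, the set $W$ is empty. For $d=2$, the relation $\omega\cdot\nabla h_\vartheta=0$ makes $h_\vartheta$ an analytic function of a single affine form, so it is polyhedral.

## 6 Rationally independent delays

Suppose now that the delays are rationally independent, so that $d=m$ and $\omega=(\tau_1,\dots,\tau_m)$. Put $\tau_0=0$, $u_0=1$, $u_k=a_ke^{-i\theta_k}$ and $b_k=|u_k|$. Then $W=\{\sum_{k=0}^mu_k=0\}$ is the space of closed plane polygons with side lengths $b_k$.

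If one side is longer than all the others together, $W$ is empty and the equation splits in every $V$. This is the classical case of a gap. The next theorem treats the opposite case.

**Theorem 15.** Under Assumption 9, suppose that the delays are rationally independent and that $2\max_{0\le k\le m}b_k<\sum_{k=0}^mb_k$. Then (5) does not split in $L^1$, $L^\infty$ or $BV$. For $1<p<\infty$ with $p\ne2$, it splits in $L^p$ if and only if
$$m=2,\qquad\text{or}\qquad m=3\ \text{ and }\ |a_1|=|a_2|=|a_3|=1.$$

*Proof.* The hypothesis forces $m\ge2$. Call a polygon *nondegenerate* if its sides are not all parallel. Such polygons exist by the strict polygon inequality. Near each of them, $W$ is a manifold of dimension $m-2$, with tangent space $\{\dot\theta:\sum_{k\ge1}u_k\dot\theta_k=0\}$. Put
$$L=\sum_k\tau_ku_k=-\Delta_\theta'(0).$$

*Step 1: simple zeros.* We claim that $L$ does not vanish on any nonempty open set of nondegenerate polygons. Otherwise, at a point of that set, $\sum u_k\dot\theta_k=0$ would imply $\sum\tau_ku_k\dot\theta_k=0$ for all real $\dot\theta$. There would then be a real linear map $A$ of the plane with $Au_k=\tau_ku_k$ for $k\ge1$. Also $Au_0=-L=0$. So $A$ would have $m+1\ge3$ distinct eigenvalues, which is impossible.

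Let $\vartheta$ be nondegenerate with $L\ne0$, and write $h=h_\vartheta$. Implicit differentiation gives, on $W$ near $\vartheta$,
$$\partial_kh=\operatorname{Im}(u_k/L).$$
This gradient is nonzero, so $h$ is not semidefinite. Theorem 14 gives the first assertion.

*Step 2: the flat cases.* If $m=2$, every polygon is nondegenerate and $W$ is discrete. Step 1 gives (6), and every $h_\vartheta$ is polyhedral because $d=2$.

Let $m=3$ and all $b_k=1$. Four unit vectors with zero sum form two opposite pairs. Thus, on $W$, we have $u_j=-1$ and $u_k=-u_l$ for some ordering $(j,k,l)$ of $(1,2,3)$. So $W$ is a locally finite union of lines. Moreover $L=-\tau_j+(\tau_k-\tau_l)u_k\ne0$ by independence, which gives (6).

If $h_\vartheta(\theta)=0$, then $\theta+y\omega\in W$ for some small real $y$. The zeros of $h_\vartheta$ therefore lie in finitely many planes. By Lemma 12, $h_\vartheta$ is polyhedral. In both cases Theorem 14 gives splitting.

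*Step 3: the remaining cases.* Call a quadrilateral a *parallelogram* if its sides form two opposite pairs. If $m=3$ and the $b_k$ are not all equal, some nondegenerate polygon is not a parallelogram. Indeed, take a nondegenerate parallelogram $u,v,-u,-v$, for which $|u|\neq|v|$, and reflect $-u$ and $-v$ in the line $\mathbb R(u+v)$. The resulting polygon is closed and has no side opposite to $u$. Rotate it so that $u_0=1$.

By Step 1, we may choose a nondegenerate $\vartheta$ with $L\ne0$, which is not a parallelogram if $m=3$. Let $O\subset W$ be a small neighborhood of $\vartheta$ with the same properties.

Suppose that $h=h_\vartheta$ is polyhedral. Since $\nabla h\neq0$, it is the product of an affine function and a nonvanishing function. As $h=0$ on $O$, its gradient has a constant direction $(c_1,\dots,c_m)$ there. Put $c_0=-\sum_{k\ge1}c_k$. There is then a continuous function $w:O\to\mathbb C\setminus\{0\}$, a real multiple of $1/L$, such that
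$$\operatorname{Im}(wu_k)=c_k\quad(0\le k\le m),\qquad\sum_kc_k\tau_k=\operatorname{Im}(wL)=0.$$
With $R=|w|^2$ and $r_k=c_k^2/b_k^2$, this reads
$$wu_k=\epsilon_kb_k\sqrt{R-r_k}+ic_k,\qquad\epsilon_k=\pm1.$$
Since $u_0=1$, the value of $R$ and the signs determine the polygon. So $R$ is continuous and finite-to-one on $O$. This is impossible when $\dim O=m-2\ge2$, because a finite set cannot disconnect a ball.

Let $m=3$. Then $R$ takes uncountably many values. For one choice of signs, the identity $\sum_k\epsilon_kb_k\sqrt{R-r_k}=0$ holds for uncountably many $R$, hence identically. The functions $\sqrt{R-r}$ with distinct $r$ are linearly independent. So $\sum\epsilon_kb_k=0$ over each class of indices with equal $r_k$, and each class has at least two elements. Consider a polygon of $O$ with these signs.

- Suppose there is one class, with common value $r$. Each $wu_k$ is parallel to one of the two vectors $\sqrt{R-r}\pm i\sqrt r$. By nondegeneracy, the two directions are distinct and both occur. The sides in each direction add up to zero, so the polygon is a parallelogram.
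- Suppose the classes are $\{j,k\}$ and $\{j',k'\}$. Then $b_j=b_k$, $\epsilon_j=-\epsilon_k$ and $c_j=\pm c_k$, and likewise for $j',k'$. If $c_j+c_k=0$, then $c_{j'}+c_{k'}=0$ and the polygon is a parallelogram. Otherwise $c_j=c_k=-c_{j'}=-c_{k'}\ne0$. This gives $\tau_j+\tau_k=\tau_{j'}+\tau_{k'}$, against independence.

Each case is a contradiction. So $h$ is not polyhedral, and Theorem 14 excludes splitting. ∎

**Remark 16 (All four cases occur).** For equation (1) with $a>0$, we have $|L|\ge a(\sqrt7-\sqrt2-1)>0$, so the roots are separated. An imaginary root $iy$ requires $\sin y+\sin\sqrt2y+\sin\sqrt7y=0$. Hence such roots exist for only countably many $a$. For $a=1$ there is none, since it would make some ratio $\tau_j/(\tau_k-\tau_l)$ rational. The set of splitting exponents is therefore

- $[1,\infty]$ for $0<a<1/3$;
- $(1,\infty)$ for $a=1$;
- $\{2\}$ for all other $a>1/3$ outside a countable set.

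For the empty set, take $m=2$, $(a_1,a_2)=(1+\sqrt2,\sqrt2)$ and $(\tau_1,\tau_2)=(1,1+1/\sqrt2)$. Here $W=(\pi,0)+2\pi\mathbb Z^2$ does not meet $\Gamma$, so there is no imaginary root. The function $\Delta_{(\pi,0)}$ has a double zero at $0$. For small $s>0$, the two nearby zeros of $\Delta_{(\pi,s)}$ are $\pm\sqrt{ics}\,(1+o(1))$ with $c>0$. Their real parts have opposite signs. This persists at nearby points of $\Gamma$ and contradicts (7), so the roots are not separated.

## 7 The effect of a distributed delay

A distributed term cannot remove the obstructions found above.

**Proposition 17.** Let (5) satisfy Assumption 9. Add a term $\int_0^{\tau_*}N(s)X(t-s)\,ds$ with $N\in L^1$, and suppose that the resulting IDE has no imaginary root. If this IDE splits in $V$, then so does (5).

*Proof.* Let $\Delta$ and $\Delta_0$ be the characteristic functions of the IDE and of (5). Choose $y_j\to\infty$ with $y_j\omega\to0$ modulo $2\pi\mathbb Z^d$. By the Riemann–Lebesgue lemma, $\Delta(\cdot+iy_j)\to\Delta_0$ locally uniformly. By Hurwitz's theorem, each zero of $\Delta_0$ is a limit of points $z_j-iy_j$ with $\Delta(z_j)=0$.

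Apply (4) to these roots, multiply both sums by $e^{-iy_jt}$, and let $j\to\infty$. This gives (4) for equation (5). The proof of Theorem 14 shows that this inequality implies splitting. ∎

On the other hand, a distributed term can produce sets of exponents that Theorem 14 excludes.

**Theorem 18.** Let $2<p_0<\infty$. There is a real analytic kernel $N$ such that
$$X(t)-X(t-1)+\int_0^1N(s)X(t-s)\,ds=0$$
has no imaginary root and splits in $L^p$ if and only if $p_0'\le p\le p_0$.

*Proof.* We first recall how to find a symmetric set $\Lambda\subset\mathbb Z$ whose indicator multiplies $L^p(\mathbb R/\mathbb Z)$ exactly for these $p$ (compare [15]). By Bourgain's theorem [19], there are sets $\Lambda_j\subset[2^j,2^{j+1})$ with $|\Lambda_j|\ge c\,2^{2j/p_0}$ such that $\|v\|_{p_0}\le C\|v\|_2$ for all $v$ with spectrum in $\Lambda_j$, uniformly in $j$.

Let $\Lambda=\bigcup_j\pm\Lambda_j$. By the Littlewood–Paley inequality, the multiplier $\mathbf 1_\Lambda$ maps $L^2$ into $L^{p_0}$. By duality and interpolation, it is bounded on $L^p$ for $p_0'\le p\le p_0$.

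For $1<p<p_0'$, the Dirichlet kernel of the $j$-th block has $L^p$ norm at most $C2^{j/p'}$. Its image has comparable $L^{p_0}$ and $L^2$ norms. By Hölder's inequality, the $L^1$ norm of the image is at least $c|\Lambda_j|^{1/2}\ge c\,2^{j/p_0}$. Since $p'>p_0$, the multiplier is unbounded on $L^p$. Duality and interpolation exclude the remaining exponents.

Now let $c_k=-\varepsilon2^{-|k|}$ for $k\in\Lambda$ and $c_k=\varepsilon2^{-|k|}$ otherwise, with $\varepsilon>0$ small. Put $N(s)=\sum_kc_ke^{2\pi iks}$. Then
$$\Delta(z)=(1-e^{-z})\Big(1+\sum_k\frac{c_k}{z-2\pi ik}\Big),\qquad\Delta(2\pi ik)=c_k\ne0.$$
There is no root outside the discs $|z-2\pi ik|<1$. By Rouché's theorem, each disc contains exactly one root, which is simple, and
$$z_k=2\pi ik-c_k(1+O(\varepsilon))$$
uniformly in $k$. So no root is imaginary, and $z_k\in Z_+$ exactly when $k\in\Lambda$.

For $v$ with Fourier coefficients $v_k$, define
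$$Jv=v+\sum_kv_k\big(e^{z_k\cdot}-e^{2\pi ik\cdot}\big).$$
Then $\|J-I\|=O(\varepsilon)$ on every $L^p(-1,0)$, so $J$ is invertible. The residue of $G_{Jv}$ at $z_k$ equals $v_k$. This is clear for trigonometric polynomials and extends to $L^1$ by continuity. Hence $J^{-1}V_+$ and $J^{-1}V_-$ consist of the functions with spectrum in $\Lambda$ and in $\mathbb Z\setminus\Lambda$, respectively.

If $\mathbf 1_\Lambda$ multiplies $L^p$, it follows that $V=V_-\oplus V_+$. Conversely, splitting gives (4), and applying $J^{-1}$ shows that $\mathbf 1_\Lambda$ multiplies $L^p$. ∎

## 8 Conclusion

For the IDEs of [4], the growth rate of each solution is the same in all the Lebesgue and $BV$ spaces that contain its initial datum, with or without a spectral gap. The existence of a stable–unstable splitting depends on the space, already for scalar equations with two delays. With three delays, it can hold in $L^2$ alone. Our characterization of splitting covers scalar equations with finitely many pointwise delays and no imaginary root. Systems, and equations with infinitely many delays, remain to be classified.

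## Appendix A Proofs of Lemmas 11, 12 and 13

*Proof of Lemma 11.* Let $H$ be the periodization of $F$, so that $F^\flat(y)=H(y\omega)$. We use two transference results [7, 12].

- $F\in\mathcal M_p(\mathbb R^d)$ if and only if $H$ is a multiplier of $\ell^p(\mathbb Z^d)$.
- For a trigonometric polynomial $P$ and rationally independent $\omega$, the multiplier norm of $P$ on $\ell^p(\mathbb Z^d)$ equals the norm of $y\mapsto P(y\omega)$ in $\mathcal M_p(\mathbb R)$.

Let $K_j$ be the Fejér kernels of the torus, and put $H_j=H*K_j$. Then $H_j\to H$ at every continuity point of $H$, hence on $\Gamma$ and almost everywhere.

If $H$ is a multiplier, the $H_j$ are uniformly bounded multipliers, so $F^\flat\in\mathcal M_p(\mathbb R)$. Conversely, Weyl's equidistribution theorem for Riemann integrable functions gives
$$H_j(y\omega)=\lim_{R\to\infty}\frac1{2R}\int_{-R}^RF^\flat(y-s)K_j(s\omega)\,ds.$$
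The weight $K_j(s\omega)$ is nonnegative with mean value $1$. So the multiplier norm of $H_j$ is at most $\|F^\flat\|_{\mathcal M_p}$. Let $j\to\infty$. ∎

*Proof of Lemma 12.* Divide $h$ by affine functions vanishing at $\vartheta$ for as long as possible. Each division lowers the order of vanishing, so we reach $h=\ell_1\cdots\ell_rh_0$. Here $h_0$ is analytic on a ball $B_1$ centered at $\vartheta$, and does not vanish identically on any hyperplane through $\vartheta$.

For every sufficiently small concentric ball $B_2$, the function $h_0$ does not vanish identically on any hyperplane meeting $B_2$. Otherwise a limit of such hyperplanes would pass through $\vartheta$.

Since $h$ is not polyhedral, $h_0$ takes both signs in $B_2$. Choose affine coordinates $(\theta',s)$ with $h_0(0,0)<0<h_0(0,1)$, both points being in $B_2$. For small $\theta'$, the function $h_0(\theta',\cdot)$ is holomorphic on a fixed thin rectangle around $[0,1]$. We choose the rectangle symmetric about the real axis and with no zero on its boundary.

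The number of distinct zeros in the rectangle is bounded and lower semicontinuous in $\theta'$. It is therefore maximal on a nonempty open set. On that set the zeros have locally constant multiplicities and depend analytically on $\theta'$. The real ones stay real, by symmetry.

One zero in $(0,1)$ has odd multiplicity. Its graph is a hypersurface in $B_2$ across which $h_0$ changes sign, and near which $h_0$ has no other zero. By the identity theorem and the choice of $B_2$, no open part of it lies in a hyperplane. We obtain $S$ by removing its intersections with the hyperplanes $\{\ell_j=0\}$. ∎

*Proof of Lemma 13.* The case $p=2$ is immediate. An element of $\mathcal M_1$ agrees almost everywhere with a continuous function. So, for $p\in\{1,\infty\}$, property (8) holds exactly when $\mathbf 1_{h>0}$ is almost everywhere constant near $\vartheta$. This means that $h$ is semidefinite.

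Let $1<p<\infty$ with $p\ne2$. If $h$ is polyhedral, then $\operatorname{sgn}h=\pm\prod_j\operatorname{sgn}\ell_j$ almost everywhere near $\vartheta$. Property (8) follows from the boundedness of the Hilbert transform.

For the converse we use the following result of Fefferman [8], which he proves for $p>2$ and which extends to $p<2$ by duality. There is no $C$ such that
$$\Big\|\Big(\sum_j|\operatorname{Op}(\mathbf 1_{\xi\cdot e_j>0})v_j|^2\Big)^{1/2}\Big\|_{L^p(\mathbb R^2)}\le C\Big\|\Big(\sum_j|v_j|^2\Big)^{1/2}\Big\|_{L^p(\mathbb R^2)}\tag{10}$$
for all finite families of unit vectors $e_j$ and functions $v_j$. Finitely many rotations of an arc cover the circle. So (10) also fails when the $e_j$ are restricted to any given arc.

We now follow Meyer's lemma in [8]. Suppose that (8) holds and that $h$ is not polyhedral. Take $S$ from Lemma 12 close to $\vartheta$, and $\chi=1$ near $S$, so that $F=\chi\mathbf 1_{h>0}\in\mathcal M_p(\mathbb R^d)$.

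The unit normal to $S$ pointing into $\{h>0\}$ is not locally constant. Choose a short path in $S$ whose endpoints have different normals, and let $P$ be the plane spanned by these two normals. Along the path, the projections of the normals onto $P$ are nonzero, and their directions cover an arc.

Given finitely many $e_j$ in this arc, let $\theta_j$ be corresponding points of the path. For almost every $(\xi',\xi'')\in P\times P^\perp$,
$$F(\theta_j+\varepsilon\xi'+\varepsilon^2\xi'')\longrightarrow\mathbf 1_{\xi'\cdot e_j>0}\qquad(\varepsilon\to0).$$
For fixed $\varepsilon$, the symbols on the left are translates of a single multiplier of norm $\|F\|_{\mathcal M_p}$. Their operators are thus conjugates of one operator by modulations. By the Marcinkiewicz–Zygmund inequality, they satisfy the square function estimate on $\mathbb R^d$, with a constant independent of $\varepsilon$ and of the family.

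Let $\varepsilon\to0$, use Fatou's lemma, and test on products $v_j(x')w(x'')$. This gives (10) on an arc, a contradiction. ∎
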